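\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\hV}{\widehat V}
\newcommand{\hPsi}{\widehat\Psi_n}
\newcommand{\heta}{\widehat\eta_n}
\newcommand{\hTh}{\widehat\Theta_n}
\newcommand{\hK}{\widehat K_n}
\newcommand{\tK}{\widetilde K_n}
\newcommand{\toD}{\xrightarrow{\mathcal D}}
\newcommand{\toP}{\xrightarrow{\Pp}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
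\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textbf{The central limit theorem for a spatial point-impact score:\\
a counterexample and a short proof of a corrected statement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouka, Nkou, Mbina Mbina and Nkiet recently stated a central limit theorem for
a residualized score, designed to test for point impacts in a spatial
semi-functional linear model. We show that the theorem is false as stated, so
that it has no proof at full strength. In an example with bounded independent
observations that satisfies all its hypotheses, the normalized score diverges
for one functional slope and has twice the stated limiting variance for
another. We give a short proof that the stated Gaussian limit holds once the
error due to the estimated slope is subtracted. For errors uncorrelated with
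the curves, the original conclusion holds for every slope exactly when the
point evaluations are uncorrelated with all integrals of the curve. Otherwise
it fails outside a meagre set of slopes. Under additional conditions, a
modified score restores the chi-square test.
\end{abstract}

\noindent\textbf{Keywords:} Points of impact, Mixing random fields,
Regularization bias, Local-linear smoothing, Counterexample.

\section{Introduction}

Functional linear regression explains a scalar response by an integral of a
random curve \citep{ramsay}. Point-impact models let the response depend on the
values of the curve at a few unknown times. These models were studied by
\citet{mckeague}, \citet{kneip} and \citet{poss}.

\citet{bnmn}, cited below as BNMN, consider dependent observations on a lattice
and add a smooth spatial trend. Their model is
\begin{equation}\label{eq:model}
Y_i=\ip{\Psi}{X_i}+\eta^\top X_{i,\tau}+r(s_i)+\xi_i ,
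\qquad X_{i,\tau}=(X_i(\tau_1),\dots,X_i(\tau_A))^\top,
\end{equation}
and the hypothesis of interest is $H_0:\eta=0$. They estimate $\Psi$ by
Tikhonov regularization and $r$ by local-linear smoothing. Their score $\hK$ is
the average, over the $N$ sites, of the residuals multiplied by the estimated
point evaluations. Their main result (BNMN, Theorem~3.2) asserts that under
$H_0$
\begin{equation}\label{eq:claim}
\sqrt N\,\hK\toD\mathcal N_A(0,\Omega_\tau),\qquad
\Omega_\tau=\sum_{h\in\mathbb Z^d}\Cov(\xi_0X_{0,\tau},\xi_hX_{h,\tau}).
\end{equation}

We do not give a simpler proof of \eqref{eq:claim} at full strength, because
\emph{the assertion is false}. Proposition~\ref{prop:example} is a
counterexample. We prove three results in its place.

First, for the same statistic and the same tuning, the limit in
\eqref{eq:claim} holds after one explicit term is subtracted from $\hK$
(Theorem~\ref{thm:clt}). The only probabilistic results used are a covariance
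inequality and the theorem of \citet{bolthausen}. The proof needs no rate of
convergence for the estimated slope, and only continuity of $r$. Second, if
the errors are uncorrelated with the curves, this term is negligible for all
slopes only when $X_{i,\tau}$ is uncorrelated with every $\ip f{X_i}$. In all
other cases there are null models which the tests of BNMN reject with
probability tending to one (Theorem~\ref{thm:range}). Third, under stronger
conditions, a single ridge regression with penalty $1/N$ gives a score that
needs no recentering (Theorem~\ref{thm:new}).

The underlying mechanism is familiar from partial splines. \citet{heckman}
obtained root-$N$ normality when the linear covariate is unrelated to the
smoothed variable, and \citet{rice} showed that the smoothing bias can dominate
when the two are related. Theorem~\ref{thm:range} is the counterpart of these
facts for \eqref{eq:model}. Residualizing the covariate is the remedy of
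\citet{robinson} and \citet{speckman}. The idea that a ridge penalty of order
$1/N$ makes the bias of a linear functional negligible appears, for independent
data, in \citet{hirshberg}; see also \citet{tuo}. Theorem~\ref{thm:new} adapts
it to mixing fields. The use of Bolthausen's theorem for the leading term
follows BNMN. We know of no earlier correction of their result.

Section~\ref{sec:method} defines the estimators and Section~\ref{sec:main}
contains the assumptions and theorems. The counterexample is in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} says what is left
open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Estimation and testing methodology}\label{sec:method}

\subsection{Lattice and notation}

Let $d\in\{2,3\}$. The index $i$ runs over $\prod_{k=1}^d\{1,\dots,n_k\}$,
which has $N$ elements, and $s_i=(i_k/(n_k+1))_{k\le d}$. Limits are taken
along a sequence of such lattices with $N\to\infty$ and bounded ratios
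$n_j/n_k$. The slope $\Psi$ and the curves belong to $G=L^2[0,1]$, and $A$ is
fixed. The letter $C$ denotes constants that do not depend on the lattice.

We give $\R^N$ the inner product $\ip ab_n=N^{-1}\sum_ia_ib_i$. A family
$e=(e_i)$ in a Hilbert space is identified with the operator
$h\mapsto eh=(\ip{e_i}h)_i\in\R^N$. Its adjoint and its Hilbert--Schmidt norm
are
\[
e^*a=\frac1N\sum_ia_ie_i,\qquad
\norm e_n=\Big(\frac1N\sum_i\norm{e_i}^2\Big)^{1/2}.
\]
Thus $\norm{e^*e'}\le\norm e_n\norm{e'}_n$ for any two families. For an
$N\times N$ matrix $L$, the family $Le$ is $(\sum_jL_{ij}e_j)_i$, and
$\norm L_F^2=\sum_{i,j}L_{ij}^2$. Given an estimator
$\widehat\tau=(\widehat\tau_1,\dots,\widehat\tau_{\widehat A})$, on the event
$\widehat A=A$ we put
\[
V_i=X_{i,\tau},\qquad \hV_i=X_{i,\widehat\tau},\qquad \Delta=\hV-V .
\]
We also write $r$ for the vector $(r(s_i))_i$, so that \eqref{eq:model} reads
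$Y=X\Psi+V\eta+r+\xi$.

\subsection{Population quantities}

Let $\Gamma=\E(X_0\otimes X_0)$ and $\Theta=\E(V_0V_0^\top)$. Define
$B:G\to\R^A$ by
\[
Bf=\E\{V_0\ip{X_0}f\};
\]
this is the operator $K_{X_\tau X}$ of BNMN. The operator
$\Lambda=\Gamma-B^*\Theta^{-1}B$ is the covariance of $X_0-B^*\Theta^{-1}V_0$,
so it is nonnegative.

Let $\varepsilon_i$ be the residual of $V_i$ after each coordinate is projected
in $L^2(\Pp)$ on the closure of $\{\ip f{X_i}:f\in G\}$. Then
$\Lambda_\tau=\E(\varepsilon_0\varepsilon_0^\top)=\E(V_0\varepsilon_0^\top)$
is the Schur complement $\Theta-B\Gamma^{-1}B^*$ by which BNMN identify $\eta$.

\subsection{Regularized estimation}

Set $\Gamma_n=X^*X$, $\hTh=\hV^*\hV$, $B_n=\hV^*X$ and
$\Lambda_n=\Gamma_n-B_n^*\hTh^{-1}B_n\ge0$. For deterministic penalties
$U=U_n>0$ and $\omega=\omega_n>0$, the estimators of BNMN are
\begin{align}
\hPsi&=(\Lambda_n+U)^{-1}\big(X^*-B_n^*\hTh^{-1}\hV^*\big)Y,\label{eq:psi}\\
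\heta&=\big\{\hTh-B_n(\Gamma_n+\omega)^{-1}B_n^*\big\}^{-1}
\big\{\hV^*-B_n(\Gamma_n+\omega)^{-1}X^*\big\}Y.\notag
\end{align}
Both come from one least-squares problem. Let $(\psi_\lambda,b_\lambda)$
minimize
\begin{equation}\label{eq:ridge}
\norm{Y-X\psi-\hV b}_n^2+\lambda\norm\psi^2 .
\end{equation}
The normal equations are $(\Gamma_n+\lambda)\psi+B_n^*b=X^*Y$ and
$B_n\psi+\hTh b=\hV^*Y$. Eliminating one unknown or the other gives
$\hPsi=\psi_U$ and $\heta=b_\omega$.

\subsection{Estimation of the spatial nuisance}

Take a kernel $\nu$ and a bandwidth $H=H_n$. With $p(u)=(1,u^\top)^\top$ and
$u_j=(s_j-s)/H$, the local-linear weights at $s\in[0,1]^d$ are
\[
w_j(s)=\frac{p(0)^\top M(s)^{-1}p(u_j)\,\nu(u_j)}{NH^d},\qquad
M(s)=\frac1{NH^d}\sum_jp(u_j)p(u_j)^\top\nu(u_j).
\]
Writing $S_{ij}=w_j(s_i)$, the fitted trend at the sites is
$\widehat r=S(Y-X\hPsi-\hV\heta)$.

\subsection{Residualized scores and test statistics}

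The score and the test statistic of BNMN are
\[
\hK=\hV^*(Y-X\hPsi-\widehat r),\qquad
D_n=N\hK^\top\widehat\Omega_n^{-1}\hK .
\]
Here $\widehat\Omega_n$ is either a long-run covariance estimator or
$\widehat\sigma_n^2\hTh$, and $D_n$ is compared with a quantile of $\chi^2_A$.

For the modified score, fix a continuous positive semidefinite kernel $\kappa$
on $[0,1]^d$, with reproducing kernel Hilbert space $\mathcal H$. Define
\begin{equation}\label{eq:newscore}
Q=\Big(I+\big[\ip{X_i}{X_j}+\kappa(s_i,s_j)\big]_{i,j}\Big)^{-1},\qquad
\tK=\hV^*QY .
\end{equation}
The vector $QY$ is the residual of a joint ridge regression for $(\Psi,r)$ in
$G\oplus\mathcal H$ with penalty $1/N$.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

For a random field on $\mathbb Z^d$, let $\alpha_{k,\ell}(u)$ be the supremum
of $|\Pp(E\cap E')-\Pp(E)\Pp(E')|$ over events $E,E'$ determined by two sets of
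at most $k$ and $\ell$ sites, at sup-norm distance at least $u$.

\begin{assumption}[Spatial mixing]\label{as:mix}
The field $(X_i,\xi_i)$ is centered and strictly stationary, and its
coefficients satisfy
\begin{equation}\label{eq:pair}
\sum_{u\ge1}u^{d-1}\alpha_{1,1}(u)^{1/2}<\infty .
\end{equation}
The matrix $\Omega_\tau$ is positive definite, and the coefficients of the
field $(\xi_iV_i)$ satisfy
\begin{equation}\label{eq:mix}
\sum_{u\ge1}u^{d-1}\alpha_{k,\ell}(u)<\infty\quad(k+\ell\le4),\qquad
\alpha_{1,\infty}(u)=O(u^{-\theta})\quad\text{for some }\theta>8d .
\end{equation}
\end{assumption}

\begin{assumption}[Errors and covariates]\label{as:mom}
We have $\E\xi_0^8<\infty$, $\E(\xi_0V_0)=0$ and $\norm{X_0}+\norm{V_0}\le C$
almost surely. The matrix $\Theta$ is positive definite.
\end{assumption}

\begin{assumption}[Trend, kernel and tuning]\label{as:tune}
The function $r$ is continuous on $[0,1]^d$. The kernel $\nu\ge0$ is Lipschitz,
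vanishes outside $[-1,1]^d$ and has positive integral over each orthant.
Moreover $H=U^{1/2}\to0$, $NU^6\to\infty$ and $\omega/U\to\infty$.
\end{assumption}

\begin{assumption}[Estimated impact locations]\label{as:tau}
We have $\Pp(\widehat A=A)\to1$, $\norm\Delta_n=O_p(N^{-1/2})$ and
$\Delta^*\xi=o_p(N^{-1/2})$.
\end{assumption}

\begin{remark}
Apart from \eqref{eq:pair} and the orthant condition, these assumptions follow
from Assumptions~3.1--3.8 of BNMN. The orthant condition holds for their kernel
if it is symmetric in each coordinate, and without it $M(s)$ vanishes at a
corner. BNMN assume that the data are mixing and state a rate only for
$(\xi_iV_i)$, but their proofs apply that rate to other functions of the data.
Condition \eqref{eq:pair} is weaker than that rate. They also take $Y_i$ to be
centered, which would force $r(s_i)=0$; we do not.

Their Assumption~3.5 ends with an informal requirement that smoothing
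contribute negligibly to the score. We prove this in Lemma~\ref{lem:trend}. If
the conclusion of that lemma is instead taken as a hypothesis,
Theorem~\ref{thm:clt} needs neither \eqref{eq:pair} nor the orthant condition.
\end{remark}

The next assumption is not made by BNMN, and we use it only for $\tK$. Let
$\mathcal X$ be the $\sigma$-field generated by all the curves.

\begin{assumption}[Conditions for the modified score]\label{as:new}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The trend $r$ belongs to $\mathcal H$.
\item $\E\norm{\varepsilon_0}^4<\infty$, and the field $(\xi_i\varepsilon_i)$
satisfies \eqref{eq:mix}.
\item $\E(\xi_i\mid\mathcal X)=0$, and the matrix
$[\E(\xi_i\xi_j\mid\mathcal X)]_{i,j}$ has operator norm at most $C$.
\end{enumerate}
\end{assumption}

\begin{remark}
For $\kappa(s,t)=e^{-\norm{s-t}}$, the space $\mathcal H$ consists of the
restrictions to the cube of Sobolev functions of order $(d+1)/2\le2$
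\citep[Chapter~10]{wendland}. Then (a) holds whenever $r$ is $C^2$ on a
neighbourhood of the cube. By Lemma~\ref{lem:moment}, (c) holds when the error
field is independent of the curves.
\end{remark}

\subsection{Bounds for the regularized and nuisance estimators}

\begin{lemma}[Covariances and coefficients]\label{lem:cov}
Under Assumptions~\ref{as:mix}--\ref{as:tau},
\[
\norm{\hTh-\Theta}+\norm{B_n-B}+\norm{\Lambda_n-\Lambda}=O_p(N^{-1/2}),
\qquad \norm{\hPsi}+\norm{\heta}=O_p(H^{-1}).
\]
\end{lemma}

\begin{lemma}[Negligibility of the trend]\label{lem:trend}
Under $H_0$ and Assumptions~\ref{as:mix}--\ref{as:tau},
\[
\hV^*(\widehat r-r)=o_p(N^{-1/2}).
\]
\end{lemma}

\subsection{Main asymptotic results}

\begin{theorem}[Corrected central limit theorem]\label{thm:clt}
Under $H_0$ and Assumptions~\ref{as:mix}--\ref{as:tau},
\begin{equation}\label{eq:expansion}
\hK=V^*\xi+B_n(\Psi-\hPsi)+o_p(N^{-1/2}),
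\end{equation}
and
\[
\sqrt N\,\big\{\hK-B_n(\Psi-\hPsi)\big\}\toD\mathcal N_A(0,\Omega_\tau).
\]
\end{theorem}

The next theorem evaluates the extra term. Its hypothesis $\E(\xi_0X_0)=0$ is
implicit in the moment equations (4) of BNMN.

\begin{theorem}[Range of validity of the original statement]\label{thm:range}
Suppose that $H_0$ and Assumptions~\ref{as:mix}--\ref{as:tau} hold and that
$\E(\xi_0X_0)=0$. Then
\begin{equation}\label{eq:bias}
\hK=UB(\Lambda+U)^{-1}\Psi+O_p(N^{-1/2}U^{-1}).
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $B=0$, then \eqref{eq:claim} holds for every $\Psi\in G$.
\item If $\Psi=B^*a\ne0$ for some $a\in\R^A$, then
$\sqrt N\norm{\hK}\toP\infty$. Hence $D_n\toP\infty$ for every positive
definite $\widehat\Omega_n=O_p(1)$.
\item If $B\ne0$, the slopes for which $\sqrt N\hK$ is bounded in probability
lie in a meagre linear subspace of $G$.
\end{enumerate}
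\end{theorem}

\begin{remark}
If $X_0$ is mean-square continuous at some $\tau_\ell$, then
$t\mapsto\E\{X_0(\tau_\ell)X_0(t)\}$ is positive near $\tau_\ell$, so $B\ne0$.
Thus \eqref{eq:claim} fails, for generic slopes, in every such design.
\end{remark}

\begin{theorem}[Central limit theorem for the modified score]\label{thm:new}
Under Assumptions~\ref{as:mix}--\ref{as:new}, for every $\Psi\in G$ and
$\eta\in\R^A$,
\begin{equation}\label{eq:newexp}
\tK=\{\Lambda_\tau+o_p(1)\}\eta+\varepsilon^*\xi+o_p(N^{-1/2}).
\end{equation}
In particular, under $H_0$,
\[
\sqrt N\,\tK\toD\mathcal N_A(0,\widetilde\Omega_\tau),\qquad
\widetilde\Omega_\tau=\sum_{h\in\mathbb Z^d}
\Cov(\xi_0\varepsilon_0,\xi_h\varepsilon_h).
\]
\end{theorem}

When $B=0$ we have $\varepsilon=V$, and this is the limit in \eqref{eq:claim}.

\begin{corollary}[Chi-square test]\label{cor:test}
Suppose in addition that $\Lambda_\tau$ is nonsingular. Let
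$\widetilde\Omega_n=O_p(1)$ be positive definite with probability tending to
one, and put $\widetilde D_n=N\tK^\top\widetilde\Omega_n^{-1}\tK$. If
$\eta\neq0$, then $\widetilde D_n\toP\infty$. If $H_0$ holds and
$\widetilde\Omega_n\toP\widetilde\Omega_\tau$ with $\widetilde\Omega_\tau$
nonsingular, then $\widetilde D_n\toD\chi_A^2$. When the errors are
uncorrelated and independent of the curves, both conclusions hold with
$\widetilde\Omega_n=\norm{QY}_n^2\,\hV^*Q\hV$.
\end{corollary}

\section{A counterexample}\label{sec:example}

Let $\phi_0=1$ and $\phi_k(t)=\sqrt2\cos(k\pi t)$, $k\ge1$, be the cosine basis
of $G$. Let $\zeta_{i,k}$, $\varepsilon_i$ and $\xi_i$ be independent and
uniform on $\{-1,1\}$. Take $A=1$, $\tau=1/2$, $\eta=0$, $r=0$ and
\[
X_i(t)=\sum_{k\ge0}2^{-k}\zeta_{i,k}\phi_k(t)\quad(t\ne1/2),\qquad
X_i(1/2)=\zeta_{i,0}+\varepsilon_i .
\]
At $t=1/2$ the series differs from $\zeta_{i,0}$ by at most $\sqrt2/3$. So
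$1/2$ is the only discontinuity of each curve, and $\widehat\tau=\tau$ can be
read from the data. Use the product Epanechnikov kernel and the tuning proposed
by BNMN:
\[
U=N^{-u},\qquad H=N^{-u/2},\qquad \omega=(\log N)^{-b},\qquad
0<u<1/6,\quad b>0 .
\]
Direct computation gives
\begin{equation}\label{eq:values}
\Gamma\phi_k=4^{-k}\phi_k,\qquad Bf=\ip{\phi_0}f,\qquad
\Theta=\Omega_\tau=2,\qquad\Lambda_\tau=1,\qquad\Lambda\phi_0=\phi_0/2 .
\end{equation}

Assumptions~3.1--3.8 of BNMN hold as written. The pairs $(X_i,Y_i)$ are
bounded, centered, independent and identically distributed, so all mixing
coefficients vanish. The errors are independent of each other and of the
curves. The operator $\Gamma$ is injective, the numbers $\Theta$, $\Omega_\tau$
and $\Lambda_\tau$ are positive, and $\Delta=0$. The smoothing bias $Sr-r$ is
zero, and the whole contribution of $\widehat r$ to the score is
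$o_p(N^{-1/2})$ by Lemma~\ref{lem:trend}. According to \eqref{eq:claim}, the
limit of $\sqrt N\hK$ should therefore be $\mathcal N(0,2)$ for every slope.

\begin{proposition}[Failure of the original statement]\label{prop:example}
In this model the following hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $\Psi\equiv1$, then $\hK/U\toP2$, and so $\sqrt N\hK\toP+\infty$.
\item If $\Psi\equiv0$, then $\sqrt N\hK\toD\mathcal N(0,4)$.
\end{enumerate}
\end{proposition}

Part (b) shows that the statement fails even without regularization bias. The
discontinuity is there to make $\Lambda_\tau$ nonsingular, as Assumption~3.4 of
BNMN asks. If the series is used at $t=1/2$ as well, with $\widehat\tau=1/2$,
the curves are smooth and Theorem~\ref{thm:range}(ii) still gives divergence.

\begin{remark}
The step that fails in BNMN is equation (32) of their Lemma~3.2, which says
that $\sqrt NB_n(\Psi-\hPsi)=o_p(1)$. Their argument considers the variance of
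this sum and not its mean. It also applies a mixing inequality to summands that
depend on the entire sample through $\hPsi$. In case (a) the sum diverges, and
in case (b) it has a nondegenerate Gaussian limit.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions above, estimating the trend and the impact locations does
not affect the score at the scale $N^{-1/2}$, but estimating the slope in
general does. The chi-square calibration of $D_n$ is therefore invalid in
general. The modified score repairs it under Assumption~\ref{as:new}, and we
have not shown that this assumption can be dropped.

Two restrictions are inherited from BNMN. The new test needs $\Lambda_\tau$ to
be nonsingular, whereas $\Lambda_\tau=0$ for mean-square continuous curves; we
give no test for that case. Also, Assumption~\ref{as:tau} covers locations that
are fixed in advance or read exactly from the curves, but we do not verify it
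for locations selected from the responses under $H_0$.

\appendix
\section{Technical proofs}\label{sec:proofs}

We work on the event that $\widehat A=A$ and $\hTh$ is invertible. Its
probability tends to one, by Assumption~\ref{as:tau} and the bound on
$\hTh-\Theta$ proved below. Assumption~\ref{as:tune} gives
\begin{equation}\label{eq:H}
H^{-1}=o(N^{1/12}),\qquad U^{-1}=o(N^{1/6}).
\end{equation}

\subsection{Preliminary lemmas}

We use two published results.

\medskip\noindent\emph{Covariance inequality} \citep{dehling}. Let $e,e'$ be
centered random elements of a separable Hilbert space, and let $\alpha$ be the
strong mixing coefficient between $\sigma(e)$ and $\sigma(e')$. Then, with an
absolute constant $C$,
\[
|\E\ip e{e'}|\le C\alpha^{1/2}(\E\norm e^4)^{1/4}(\E\norm{e'}^4)^{1/4}.
\]

\noindent\emph{Central limit theorem} \citep{bolthausen}. Let $(z_i)$ be a
centered, strictly stationary real field with
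$\sum_uu^{d-1}\alpha_{k,\ell}(u)<\infty$ for $k+\ell\le4$ and
$\alpha_{1,\infty}(u)=o(u^{-d})$. Suppose that, for some $\delta>0$,
$\E|z_0|^{2+\delta}<\infty$ and
$\sum_uu^{d-1}\alpha_{1,1}(u)^{\delta/(2+\delta)}<\infty$. Then
$v=\sum_h\E(z_0z_h)$ converges absolutely, and
$N^{-1/2}\sum_iz_i\toD\mathcal N(0,v)$ along boxes whose sides tend to
infinity. (For $v=0$ the convergence follows from Chebyshev's inequality.)

\medskip
Take $\delta=2/3$ and use the Cram\'er--Wold device. The theorem then applies
to every centered, strictly stationary field in $\R^A$ that satisfies
\eqref{eq:mix} and has a moment of order $8/3$.

\begin{lemma}\label{lem:moment}
Let $e_i=f_i(X_i,\xi_i)$ be centered elements of a separable Hilbert space,
where the $f_i$ are deterministic and $\E\norm{e_i}^4\le\mu^4$. For
deterministic numbers $c_i$ and a deterministic matrix $L$,
\[
\E\Big\lVert\sum_ic_ie_i\Big\rVert^2\le C\mu^2\sum_ic_i^2,\qquad
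\E\norm{Le}_n^2\le \frac{C\mu^2}N\norm L_F^2 .
\]
\end{lemma}

\begin{proof}
The covariance inequality and \eqref{eq:pair} give
$\sum_j|\E\ip{e_i}{e_j}|\le C\mu^2$ for each $i$. Expand the square and use
$2|c_ic_j|\le c_i^2+c_j^2$ to obtain the first bound. Apply it to each row of
$L$ to obtain the second.
\end{proof}

\begin{lemma}\label{lem:smoother}
We have $\norm{Sr-r}_n\to0$. For large $N$, and for $e$ as in
Lemma~\ref{lem:moment},
\[
\norm S_F\le CH^{-3/2},\qquad \E\norm{V^*Se}\le C\mu N^{-5/6}H^{-5/2}.
\]
\end{lemma}

\begin{proof}
\emph{The weights.} The points $u_j$ lie on a grid whose mesh tends to zero,
and at most $CNH^d$ of them lie in $[-1,1]^d$. For $H\le1/2$ and any $s$, this
grid covers the part of $[-1,1]^d$ in at least one orthant $O$. So $M(s)$
dominates a Riemann sum for the positive definite matrix $\int_Opp^\top\nu$,
and $\norm{M(s)^{-1}}\le C$ uniformly in $s$ for large $N$. Since $p\nu$ and
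$pp^\top\nu$ are bounded and Lipschitz, we get
$\norm{M(s)-M(s')}\le C\norm{s-s'}/H$ and
\[
|w_j(s)|\le\frac C{NH^d},\qquad
|w_j(s)-w_j(s')|\le\frac{C\norm{s-s'}}{NH^{d+1}} .
\]
The weights sum to one, have bounded absolute sum, and vanish when
$\norm{s_j-s}_\infty>H$. Uniform continuity of $r$ therefore gives
$\norm{Sr-r}_n\to0$. Summing squares and using $d\le3$ gives
$\norm S_F\le CH^{-3/2}$. It also shows that rows $i$ and $j$ of $S$ are at
Euclidean distance at most $CN^{-1/2}H^{-5/2}\norm{s_i-s_j}$.

\emph{The bilinear term.} We use the Haar decomposition. Let $\Pi_k$ average a
vector over the sites in each half-open dyadic cube of side $2^{-k}$. Then
$\Pi_J=I$ for some $J$ with $2^J\le CN^{1/d}$. The matrices $P_0=\Pi_0$ and
$P_k=\Pi_k-\Pi_{k-1}$, $1\le k\le J$, are orthogonal projections with sum $I$,
and
\[
\norm{P_k}_F\le2^{kd/2},\qquad \norm{P_kS}_F\le C2^{-k}H^{-5/2}.
\]
The first bound holds because $P_k$ has rank at most $2^{kd}$. For $k=0$ the
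second follows from the bound on $\norm S_F$. For $k\ge1$ we have
$\norm{P_kS}_F\le\norm{(I-\Pi_{k-1})S}_F$, and each row of $(I-\Pi_{k-1})S$ is
an average of differences of rows of $S$ at sites within distance $C2^{-k}$.
Now $V^*Se=\sum_k(P_kV)^*(P_kSe)$, so the Cauchy--Schwarz inequality and
Lemma~\ref{lem:moment} give
\[
\E\norm{V^*Se}\le\frac{C\mu}N\sum_{k=0}^J\norm{P_k}_F\norm{P_kS}_F
\le\frac{C\mu}{NH^{5/2}}\sum_{k=0}^J2^{k(d/2-1)} .
\]
The last sum is $O(\log N)$ for $d=2$ and $O(N^{1/6})$ for $d=3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov} (Covariances and coefficients)}

Apply Lemma~\ref{lem:moment}, in Hilbert--Schmidt norm, to the centered
versions of $X_i\otimes X_i$, $V_i\otimes X_i$ and $V_iV_i^\top$. It shows that
$X^*X$, $V^*X$ and $V^*V$ are within $O_p(N^{-1/2})$ of $\Gamma$, $B$ and
$\Theta$. Replacing $V$ by $\hV$ adds $O_p(N^{-1/2})$, by
Assumption~\ref{as:tau}. As $\Theta$ is invertible, the same rate holds for
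$\Lambda_n-\Lambda$.

The minimum of \eqref{eq:ridge} is at most its value $\norm Y_n^2=O_p(1)$ at
zero. Hence
\[
\norm{\psi_\lambda}\le\lambda^{-1/2}\norm Y_n,\qquad
(b_\lambda^\top\hTh b_\lambda)^{1/2}=\norm{\hV b_\lambda}_n
\le2\norm Y_n+C\norm{\psi_\lambda}.
\]
Take $\lambda=U=H^2$ for $\hPsi$. Take $\lambda=\omega$, which eventually
exceeds $H^2$, for $\heta$.\qed

\subsection{Proof of Lemma~\ref{lem:trend} (Negligibility of the trend)}

Put $e_i=(\xi_i,X_i,V_i)$ and $h=(1,\Psi-\hPsi,-\heta)$, both in
$\R\oplus G\oplus\R^A$. Under $H_0$,
\[
\widehat r-r=(Sr-r)+Seh-S\Delta\heta .
\]
The estimated coefficients will enter only through the bound
$\norm h=O_p(H^{-1})$ of Lemma~\ref{lem:cov}, so their dependence on the sample
plays no role. By Lemmas~\ref{lem:moment} and~\ref{lem:smoother},
\[
\norm{\widehat r-r}_n\le o(1)+\big(\norm{Se}_n+\norm S_F\norm\Delta_n\big)\norm h
=o(1)+O_p(N^{-1/2}H^{-5/2})=o_p(1).
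\]
Hence $\Delta^*(\widehat r-r)=o_p(N^{-1/2})$. The same lemmas bound the three
parts of $V^*(\widehat r-r)$:
\begin{align*}
\norm{V^*(Sr-r)}&=O_p\big(N^{-1/2}\norm{Sr-r}_n\big),\\
\norm{V^*Seh}&\le\norm{V^*Se}\,\norm h=O_p(N^{-5/6}H^{-7/2}),\\
\norm{V^*S\Delta\heta}&\le\norm{S^\top V}_n\norm\Delta_n\norm h
=O_p(N^{-1}H^{-5/2}).
\end{align*}
All three are $o_p(N^{-1/2})$, because $\norm{Sr-r}_n\to0$ and
$H^{-7/2}=o(N^{7/24})$ by \eqref{eq:H}.\qed

\subsection{Proof of Theorem~\ref{thm:clt} (Corrected central limit theorem)}

Substituting $Y=X\Psi+r+\xi$ in the definition of the score gives
\[
\hK=V^*\xi+B_n(\Psi-\hPsi)+\Delta^*\xi-\hV^*(\widehat r-r).
\]
The last two terms are $o_p(N^{-1/2})$, by Assumption~\ref{as:tau} and
Lemma~\ref{lem:trend}. Bolthausen's theorem applies to
$\sqrt N\,V^*\xi=N^{-1/2}\sum_i\xi_iV_i$ and gives the limit.\qed

\subsection{Proof of Theorem~\ref{thm:range} (Range of validity)}

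Let
\[
g_n=\big(X^*-B_n^*\hTh^{-1}\hV^*\big)(\xi+r),\qquad
\delta_n=U(\Lambda+U)^{-1}\Psi .
\]
By Lemma~\ref{lem:moment}, each of $X^*\xi$, $X^*r$, $V^*\xi$ and $V^*r$ is
$O_p(N^{-1/2})$. So is $\Delta^*(\xi+r)$, by the Cauchy--Schwarz inequality.
Hence $g_n=O_p(N^{-1/2})$. From \eqref{eq:psi} we have
$(\Lambda_n+U)\hPsi=\Lambda_n\Psi+g_n$, which rearranges to
\[
(\Lambda_n+U)(\Psi-\hPsi-\delta_n)=-g_n-(\Lambda_n-\Lambda)\delta_n .
\]
Since $\Lambda_n\ge0$ and $\norm{\delta_n}\le\norm\Psi$, Lemma~\ref{lem:cov}
gives
\begin{equation}\label{eq:psirate}
\norm{\Psi-\hPsi-\delta_n}=O_p(N^{-1/2}U^{-1})=o_p(U^2).
\end{equation}
Together with \eqref{eq:expansion} and $\norm{B_n-B}=O_p(N^{-1/2})$, this
proves \eqref{eq:bias}.

(i) If $B=0$, then $\Lambda=\Gamma$, so $\delta_n$ converges to the projection
$\Psi_0$ of $\Psi$ on $\ker\Gamma$. Almost surely $X\Psi_0=0$, and thus
$B_n\Psi_0=0$. Therefore
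\[
\norm{B_n(\Psi-\hPsi)}\le\norm{B_n}\,\norm{\Psi-\hPsi-\Psi_0}
=O_p(N^{-1/2})\,o_p(1),
\]
and Theorem~\ref{thm:clt} gives \eqref{eq:claim}.

(ii) If $\Psi=B^*a\neq0$, then
\begin{equation}\label{eq:lower}
a^\top B(\Lambda+U)^{-1}\Psi=\ip\Psi{(\Lambda+U)^{-1}\Psi}
\ge\frac{\norm\Psi^2}{\norm\Lambda+U}.
\end{equation}
The remainder in \eqref{eq:bias} is $o_p(U^2)$. So there is $c>0$ such that
$a^\top\hK\ge cU$ with probability tending to one. It remains to note that
$\sqrt NU\to\infty$ and $D_n\ge N\norm{\hK}^2/\norm{\widehat\Omega_n}$.

(iii) Put $T_n=\sqrt NU^2B(\Lambda+U)^{-1}$. By \eqref{eq:bias},
$T_n\Psi=U\sqrt N\hK+O_p(1)$. So if $\sqrt N\hK=O_p(1)$, the slope belongs to
the subspace $\{f:\sup_n\norm{T_nf}<\infty\}$. If $B\ne0$, then
\eqref{eq:lower} and $\sqrt NU^2\to\infty$ give $\norm{T_n}\to\infty$. The
subspace is then meagre, by the Banach--Steinhaus theorem.\qed

\subsection{Proof of Theorem~\ref{thm:new} (Modified score)}

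Almost surely every $X_i$ lies in $G_0=(\ker\Gamma)^\perp$, so we may assume
that $\Psi\in G_0$. Write $\kappa_s=\kappa(s,\cdot)$, and put
$F_i=(X_i,\kappa_{s_i})$ in the separable space
$\mathcal E=G_0\oplus\mathcal H$. With $R_n=(I+NF^*F)^{-1}$ we have
\[
Q=(I+NFF^*)^{-1},\qquad QF=FR_n,\qquad I-Q=NFR_nF^*,
\]
and both $Q$ and $R_n$ lie between $0$ and $I$.

\medskip\noindent\emph{Step 1: for each $f\in\mathcal E$,}
\begin{equation}\label{eq:signal}
N\norm{QFf}_n^2=\ip f{(R_n-R_n^2)f}\le\ip f{R_nf}\toP0 .
\end{equation}
Only the limit needs proof. By Lemma~\ref{lem:moment} and the convergence of
Riemann sums, $F^*F$ converges in probability, in operator norm, to
$\Sigma=\Gamma\oplus\int\kappa_s\otimes\kappa_s\,ds$. This operator is
injective on $\mathcal E$, because the functions in $\mathcal H$ are
continuous. For fixed $t>0$ and $N\ge t$,
\[
\ip f{R_nf}\le\ip f{(I+tF^*F)^{-1}f}\toP\ip f{(I+t\Sigma)^{-1}f}.
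\]
By injectivity, the right-hand side tends to zero as $t\to\infty$.

\medskip\noindent\emph{Step 2: if $e$ is $\xi$ or a coordinate of
$\varepsilon$, then $\norm{(I-Q)e}_n\toP0$.}
The summands of $\gamma_n=N^{-1/2}\sum_ie_iF_i$ are centered, so
$\gamma_n=O_p(1)$ by Lemma~\ref{lem:moment}. Let $\pi_m$ be finite-rank
orthogonal projections that increase to the identity of $\mathcal E$. Then
\[
\norm{(I-Q)e}_n\le\ip e{(I-Q)e}_n^{1/2}=\norm{R_n^{1/2}\gamma_n}
\le\norm{R_n^{1/2}\pi_m}\,\norm{\gamma_n}+\norm{(I-\pi_m)\gamma_n}.
\]
For fixed $m$, the first term on the right is $o_p(1)$ by \eqref{eq:signal}.
For the second, Lemma~\ref{lem:moment} gives
\[
\sup_n\E\norm{(I-\pi_m)\gamma_n}^2\le
C\sup_{s\in[0,1]^d}\big(\E\norm{e_0(I-\pi_m)(X_0,\kappa_s)}^4\big)^{1/2}.
\]
This tends to zero as $m\to\infty$, by dominated convergence and Dini's
theorem.

\medskip\noindent\emph{Step 3: $\norm{QV-\varepsilon}_n\toP0$.}
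Let $v$ and $e$ be corresponding coordinates of $V$ and $\varepsilon$. For any
$f\in G_0$,
\[
\norm{Qv-e}_n\le\norm{(I-Q)e}_n+\norm{QXf}_n+\norm{v-e-Xf}_n .
\]
The first two terms are $o_p(1)$, by Steps 2 and 1. The mean square of the
third is $\E(v_0-e_0-\ip f{X_0})^2$. By the definition of $\varepsilon$, a
suitable $f$ makes it as small as we wish.

\medskip\noindent\emph{Step 4: conclusion.}
With $f=(\Psi,r)$ the model reads $Y=Ff+V\eta+\xi$, so
\[
\tK=\hV^*QV\eta+\varepsilon^*\xi
+\hV^*QFf+\Delta^*\xi-\Delta^*(I-Q)\xi+(QV-\varepsilon)^*\xi .
\]
Step 3 and Lemma~\ref{lem:moment} give
$\hV^*QV=V^*\varepsilon+o_p(1)\toP\Lambda_\tau$. The third, fourth and fifth
terms are $o_p(N^{-1/2})$, by Step 1, Assumption~\ref{as:tau} and Step 2. For
the last term, $QV-\varepsilon$ is $\mathcal X$-measurable, so
Assumption~\ref{as:new}(c) gives
\[
\E\big\{N\norm{(QV-\varepsilon)^*\xi}^2\mid\mathcal X\big\}
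\le C\norm{QV-\varepsilon}_n^2\toP0 .
\]
The conditional Markov inequality now yields \eqref{eq:newexp}. By H\"older's
inequality $\xi_0\varepsilon_0$ has a moment of order $8/3$, so Bolthausen's
theorem applies to $\sqrt N\,\varepsilon^*\xi$.\qed

\subsection{Proof of Corollary~\ref{cor:test}}

If $\eta\ne0$, then $\tK\toP\Lambda_\tau\eta\ne0$, and
$\widetilde D_n\ge N\norm{\tK}^2/\norm{\widetilde\Omega_n}\toP\infty$. The null
limit follows from Theorem~\ref{thm:new} and Slutsky's lemma.

For uncorrelated errors independent of the curves,
$\widetilde\Omega_\tau=\sigma^2\Lambda_\tau$ with $\sigma^2=\E\xi_0^2>0$.
Step 4 above gives $\hV^*Q\hV\toP\Lambda_\tau$. Under $H_0$, Steps 1 and 2 give
$\norm{QY-\xi}_n\toP0$, and Lemma~\ref{lem:moment} gives
$\norm\xi_n^2\toP\sigma^2$. If $\eta\ne0$, then
$\norm{QY}_n\le\norm Y_n=O_p(1)$, and $QY\ne0$ whenever $\tK\ne0$. So the
proposed $\widetilde\Omega_n$ has the required properties in both cases.\qed

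\subsection{Proof of Proposition~\ref{prop:example}}

The example satisfies the hypotheses of Theorem~\ref{thm:range}.

(a) For $\Psi=\phi_0$, equations \eqref{eq:bias} and \eqref{eq:values} give
$\hK=U/(1/2+U)+o_p(U^2)$, and $\sqrt NU\to\infty$.

(b) For $\Psi=0$ we have $(\Lambda_n+U)\hPsi=g_n$, and $\hPsi=o_p(1)$ by
\eqref{eq:psirate}. Lemma~\ref{lem:cov} then gives
\[
(\Lambda+U)\hPsi=g_n+o_p(N^{-1/2}),\qquad
B_n\hPsi=\ip{\phi_0}{\hPsi}+o_p(N^{-1/2}).
\]
Take the inner product of the first relation with $\phi_0$. Since
$\hTh^{-1}B_n\phi_0\toP1/2$, we get
\[
(1/2+U)\ip{\phi_0}{\hPsi}
=\frac1N\sum_i\xi_i\big(\zeta_{i,0}-V_i/2\big)+o_p(N^{-1/2}).
\]
As $V_i=\zeta_{i,0}+\varepsilon_i$, it follows that
$B_n\hPsi=N^{-1}\sum_i\xi_i(\zeta_{i,0}-\varepsilon_i)+o_p(N^{-1/2})$. By
\eqref{eq:expansion} and the classical central limit theorem,
\[
\sqrt N\,\hK=\frac2{\sqrt N}\sum_i\xi_i\varepsilon_i+o_p(1)
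\toD\mathcal N(0,4),
\]
as claimed.\qed

\begin{thebibliography}{99}

\bibitem[Bolthausen(1982)]{bolthausen}
Bolthausen, E. (1982). On the central limit theorem for stationary mixing
random fields. \emph{The Annals of Probability}, 10, 1047--1050.

\bibitem[Bouka et al.(2026)]{bnmn}
Bouka, S., Nkou, E. D. D., Mbina Mbina, A., and Nkiet, G. M. (2026). Testing
for point-impact effects in a spatial semi-functional linear regression model.
arXiv:2609.30161.

\bibitem[Dehling and Philipp(1982)]{dehling}
Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for
weakly dependent vector-valued random variables. \emph{The Annals of
Probability}, 10, 689--701.

\bibitem[Heckman(1986)]{heckman}
Heckman, N. E. (1986). Spline smoothing in a partly linear model.
\emph{Journal of the Royal Statistical Society, Series B}, 48, 244--248.

\bibitem[Hirshberg et al.(2019)]{hirshberg}
Hirshberg, D. A., Maleki, A., and Zubizarreta, J. (2019). Minimax linear
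estimation of the retargeted mean. arXiv:1901.10296.

\bibitem[Kneip et al.(2016)]{kneip}
Kneip, A., Po{\ss}, D., and Sarda, P. (2016). Functional linear regression with
points of impact. \emph{The Annals of Statistics}, 44, 1--30.

\bibitem[McKeague and Sen(2010)]{mckeague}
McKeague, I. W. and Sen, B. (2010). Fractals with point impact in functional
linear regression. \emph{The Annals of Statistics}, 38, 2559--2586.

\bibitem[Po{\ss} et al.(2020)]{poss}
Po{\ss}, D., Liebl, D., Kneip, A., Eisenbarth, H., Wager, T. D., and Feldman
Barrett, L. (2020). Super-consistent estimation of points of impact in
nonparametric regression with functional predictors. \emph{Journal of the Royal
Statistical Society, Series B}, 82, 1115--1140.

\bibitem[Ramsay and Silverman(2005)]{ramsay}
Ramsay, J. O. and Silverman, B. W. (2005). \emph{Functional Data Analysis},
2nd ed. Springer, New York.

\bibitem[Rice(1986)]{rice}
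Rice, J. (1986). Convergence rates for partially splined models.
\emph{Statistics \& Probability Letters}, 4, 203--208.

\bibitem[Robinson(1988)]{robinson}
Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression.
\emph{Econometrica}, 56, 931--954.

\bibitem[Speckman(1988)]{speckman}
Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{Journal
of the Royal Statistical Society, Series B}, 50, 413--436.

\bibitem[Tuo and Zou(2024)]{tuo}
Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel
ridge regression. arXiv:2403.04248.

\bibitem[Wendland(2005)]{wendland}
Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University
Press, Cambridge.

\end{thebibliography}
\end{document}
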